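\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\newcommand{\PPV}{\mathrm{PPV}}
\newcommand{\NPV}{\mathrm{NPV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Gini}{\mathrm{Gini}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Impurity Functions and Class Purity]{Concave Impurity Functions, Class Purity, and Optimal Splits for Trees with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zimmermann proved that, for two classes and smooth impurity functions with negative second derivatives, $f$ always chooses a split at least as pure in the positive class as $g$ does if and only if $f''/g''$ is increasing. We solve the same comparison problem for all continuous concave functions and any number of classes. With two classes, Zimmermann's conjectured nonsmooth criterion is false, and becomes true once a single atom is allowed. With three or more classes, the comparison holds only for proportional functions (up to affine terms) and for pairs inherited from the two-class problem. We also characterize a weaker comparison that does survive with many classes, and we determine all impurity functions that respect class weighting.
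\end{abstract}

\maketitle

\section{Introduction}

A classification tree is grown by choosing, at each node, the split that most reduces an impurity function \cite{BFOS84}. When one class is rare or costly to misclassify, it is natural to modify that function, or to reweight the class, in the hope of steering the splits. One would like to know which modifications steer them in the intended direction on every dataset. Two features of practice complicate the question:
\begin{itemize}
\item Impurity functions need not be smooth or strictly concave. The misclassification rate, and more generally the Bayes risk of any finite cost matrix, is piecewise affine.
\item There are often more than two classes. A split can then reduce impurity by separating two other classes from each other while doing nothing for the class of interest.
\end{itemize}

For two classes, the effect of costs on splitting criteria was studied by Drummond and Holte \cite{DH00}, asymmetric impurity functions were proposed by Marcellin, Zighed, and Ritschard \cite{MZR06}, and weighted CART splits were recently analyzed by Sakho, Malherbe, and Scornet \cite{SMS26}. The work closest to ours is that of Zimmermann \cite{Z19}. There, $f$ is said to split more positively purely than $g$ if the split chosen by $f$ always has at least the precision of the split chosen by $g$. The main result \cite[Theorem 12]{Z19} treats two classes and functions that are $C^3$ on $(0,1)$ with $f'',g''<0$, and states that this happens exactly when $f''/g''$ is increasing. For continuous concave functions, \cite[Remark 18]{Z19} conjectures that it happens exactly when the measure $f''$ is absolutely continuous with respect to $g''$ and has an increasing density.

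Related conditions occur in the economics of information. Lyu, Suen, and Zhang \cite{LSZ23} show that a likelihood ratio increase in the curvature of a smooth function of one variable moves an optimal interval partition to the right. The likelihood ratio order for general measures is developed by D\"umbgen and M\"osching \cite{DM22}. In several variables, it is known that the gains of one function exceed those of another for all experiments exactly when their difference is concave, in our sign convention \cite{JO84,W22}. That result compares the sizes of gains, whereas we compare the splits that maximize them. We are not aware of earlier work that settles Zimmermann's conjecture or treats his comparison for more than two classes.

Here we remove the assumptions of smoothness, strict concavity, and two classes simultaneously. For two classes we give the exact criterion (Theorem \ref{thm:binary}) and identify the functions $g$ for which the conjecture fails (Corollary \ref{cor:conjecture}). Our main result (Theorem \ref{thm:main}) lists all comparable pairs for any number of classes. It implies that with three or more classes, no change to a strictly concave impurity function can raise precision on some datasets without lowering it on others, unless the new function is affine and so ties all splits. We therefore ask when $f$ at least avoids splits that are worse than the choice of $g$ in both positive and negative predictive value. Under a mild condition on $g$, this holds exactly when $f$ is, up to affine terms, a nonnegative multiple of $g$ plus a concave function of the positive prevalence (Theorem \ref{thm:separate}). Finally, we characterize the functions that respect class weighting (Theorem \ref{thm:weight}), extending a result of \cite{Z19} for $C^4$ functions and two classes, and we show that entropy and Gini impurity respond differently to weighting (Corollary \ref{cor:entropy}).

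Section \ref{sec:notation} fixes notation, and Section \ref{sec:examples} gives two motivating examples. The comparison theorems are proved in Section \ref{sec:comparison} and applied to class weighting in Section \ref{sec:weighting}. Section \ref{sec:remarks} discusses ties and multiway splits.

\section{Terminology, Notation, and Standard Facts}\label{sec:notation}

There are $K\geq2$ classes, and the class proportions of a node form a point of the simplex $\Sigma=\{p\in[0,1]^K:\sum p_i=1\}$. Its relative interior is $\Sigma^\circ$. Fix an affine function $\ell$ from $\Sigma$ onto $[0,1]$, called the {\it positive prevalence}. The basic example is $\ell(p)=p_1$, but $\ell$ may also be the total proportion of a group of classes. When $K=2$ we use $\ell$ to identify $\Sigma$ with $[0,1]$. In general we use affine coordinates $p=(t,y)$ with $t=\ell(p)$ and $y\in\R^{K-2}$, and we call $\Sigma_t=\ell^{-1}(t)$ a {\it slice}. For $0<t<1$, the relative interior of $\Sigma_t$ is $\Sigma_t\cap\Sigma^\circ$. ``Increasing'' means nondecreasing.

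An {\it impurity function} will be any continuous concave function on $\Sigma$. We write $f\simeq g$ if $f-g$ is affine. We call $f$ {\it one-versus-rest} if $f\simeq F\circ\ell$ for some $F$. Restricting to a segment from $\Sigma_0$ to $\Sigma_1$ shows that $F$ is then an impurity function on $[0,1]$.

A {\it split} $\sigma$ of a parent $c\in\Sigma$ is a decomposition $c=(1-\lambda)a+\lambda b$ with $0<\lambda<1$ and children $a,b\in\Sigma$, labeled so that $\ell(a)\leq\ell(b)$. It is {\it trivial} if $a=b$. Its {\it gain} is
$$
\Delta_f(\sigma)=f(c)-(1-\lambda)f(a)-\lambda f(b)\geq0,
$$
which is unchanged when an affine function is added to $f$. Within a finite set of splits of $c$, those of largest gain are called {\it $f$-optimal}.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] A concave function is locally Lipschitz in the interior of its domain. By Alexandrov's theorem, at almost every interior point $c$ it has an expansion $f(c+\xi)=f(c)+\nabla f(c)\cdot\xi-Q_f(\xi,\xi)+o(|\xi|^2)$, with $Q_f$ a positive semidefinite symmetric bilinear form \cite[\S\S6.3--6.4]{EG92}.
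\item[(F2)] For an impurity function $f$ on $[0,1]$, the distribution $\mu_f=-f''$ is a locally finite nonnegative measure on $(0,1)$. Its atoms are the points where $f$ is not differentiable, and $f'$ is continuous on the set where it exists. Moreover,
\begin{equation}\label{eq:green}
f(p)\simeq\int\min\{p(1-u),\,u(1-p)\}\,d\mu_f(u).
\end{equation}
See \cite{RW11} for the use of such representations in classification.
\item[(F3)] For locally finite measures $\mu,\nu$ on an open interval, the ratio $\mu([x-\eps,x+\eps])/\nu([x-\eps,x+\eps])$ converges as $\eps\to0$, for $\nu$-almost every $x$, to the density of the absolutely continuous part of $\mu$ with respect to $\nu$ \cite[\S1.6]{EG92}.
\item[(F4)] If finite concave functions on an open interval converge to finite limits on a dense subset, then they converge everywhere to a finite concave function \cite[Theorem 10.8]{R70}.
\end{enumerate}

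\section{Predictive Values of a Split with Three Classes}\label{sec:examples}

If we label the child $b$ positive and the child $a$ negative, then the positive and negative predictive values of the split are
$$
\PPV(\sigma)=\ell(b),\qquad \NPV(\sigma)=1-\ell(a).
$$
We say that $\tau$ {\it dominates} $\sigma$ if both values are strictly larger for $\tau$. For the Gini impurity and two classes, \cite{Z19} shows that lowering the weight of the positive class cannot lower the PPV, and that no change of weight leads to a dominated split. (Predictive values are always computed with the original weights.) Both statements fail for three classes.

Let $\ell(p)=p_1$ and describe a node by its class counts $x$, so that its total Gini impurity is $2(x_1x_2+x_1x_3+x_2x_3)/(x_1+x_2+x_3)$. First consider the splits
$$
\tau:\ (0,3,3)\mid(4,0,0),\qquad\sigma:\ (0,0,3)\mid(4,3,0).
$$
Their total impurities are $3$ and $24/7$, so $\tau$ is chosen. If Class 1 has weight $1/2$, these become $3$ and $12/5$, so $\sigma$ is chosen. The PPV falls from $1$ to $4/7$.

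Next consider
$$
\tau:\ (0,10,10)\mid(50,60,0),\qquad\sigma:\ (1,20,0)\mid(49,50,10).
$$
Here $\tau$ dominates $\sigma$, since $50/110>49/109$ and $1>20/21$. The total impurities are about $64.5$ and $65.0$, so $\tau$ is chosen. If Class 1 has weight $2$, they are $85$ and about $84.4$. Doubling the weight of Class 1 has thus worsened both of its predictive values. We will see that the first phenomenon is essentially unavoidable, while the second depends on the impurity function.

\section{Comparison of Arbitrary Concave Impurity Functions}\label{sec:comparison}

\begin{definition}\label{def:orders}
Let $f,g$ be impurity functions.
\begin{enumerate}
\item We say that $f$ {\it splits more positively purely than} $g$, written $f\succeq g$, if every nonempty finite set of splits of a common parent contains an $f$-optimal split whose PPV is at least that of every $g$-optimal split.
\item We say that $f$ {\it separates positives no worse than} $g$, written $f\trianglerighteq g$, if every such set contains an $f$-optimal split that is dominated by no $g$-optimal split.
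\end{enumerate}
\end{definition}

Clearly $f\succeq g$ implies $f\trianglerighteq g$. Both relations can be tested on pairs.

\begin{lemma}\label{lem:pairs}
We have $f\succeq g$ if and only if
\begin{equation}\label{eq:pair}
\Delta_g(\tau)\geq\Delta_g(\sigma)\quad\Longrightarrow\quad\Delta_f(\tau)\geq\Delta_f(\sigma)
\end{equation}
for all splits $\sigma,\tau$ of a common parent with $\PPV(\tau)>\PPV(\sigma)$. We have $f\trianglerighteq g$ if and only if \eqref{eq:pair} holds whenever $\tau$ dominates $\sigma$.
\end{lemma}

\begin{proof}
If \eqref{eq:pair} fails, the set $\{\sigma,\tau\}$ violates the definition. Conversely, given a finite set, let $\sigma$ have the largest PPV among its $f$-optimal splits. A $g$-optimal $\tau$ with larger PPV (respectively, dominating $\sigma$) would be $f$-optimal by \eqref{eq:pair}, contrary to the choice of $\sigma$.
\end{proof}

\begin{remark}\label{rem:realize}
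In Lemma \ref{lem:pairs}, $\tau$ cannot be trivial, and \eqref{eq:pair} is automatic if $\sigma$ is trivial. So trivial splits play no role, and for $K=2$ the relation $\succeq$ is that of \cite[Definition 9]{Z19}. As in \cite[Proposition 7]{Z19}, any two splits of $c$ arise from a weighted dataset. Each split prescribes the fraction of every class that goes to $b$, and we may take two binary features with these conditional frequencies that are independent given the class.
\end{remark}

Our necessary conditions come from splits that remove a very small piece of the parent. For $c\in\Sigma^\circ$, $p\in\Sigma$, and small $\eps>0$, let $\sigma_\eps(p)$ be the split of $c$ with a child $p$ of weight $\eps$ and a child $c-\frac{\eps}{1-\eps}(p-c)$ of weight $1-\eps$. Given $f$ and $g$, let $\D$ be the set of points of $\Sigma^\circ$ where both are differentiable. It has full measure. For $c\in\D$, define the Bregman divergence
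$$
B_f(p,c)=f(c)+\nabla f(c)\cdot(p-c)-f(p)\geq0,
$$
and define $B_g$ in the same way.

\begin{lemma}\label{lem:small}
Let $c\in\D$ and $p,q\in\Sigma$, and suppose $B_f(p,c)B_g(q,c)>B_f(q,c)B_g(p,c)$. Then there is a $\theta>0$ such that, for all small $\eps$, the splits $\tau=\sigma_{\theta\eps}(q)$ and $\sigma=\sigma_\eps(p)$ satisfy $\Delta_g(\tau)>\Delta_g(\sigma)$ and $\Delta_f(\tau)<\Delta_f(\sigma)$.
\end{lemma}

\begin{proof}
Differentiability at $c$ gives $\Delta_f(\sigma_\eps(p))=\eps B_f(p,c)+o(\eps)$, and likewise for $g$ and $q$. The hypothesis forces $B_g(q,c)>0$. Any $\theta$ slightly larger than $B_g(p,c)/B_g(q,c)$ satisfies $\theta B_g(q,c)>B_g(p,c)$ and $\theta B_f(q,c)<B_f(p,c)$.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose $f\succeq g$.
\begin{enumerate}
\item If $g$ is affine on a convex subset of $\Sigma^\circ$, then so is $f$.
\item If $c\in\D$, $\ell(q)>\ell(c)$, and $\ell(q)\geq\ell(p)$, then
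$$
B_f(p,c)B_g(q,c)\leq B_f(q,c)B_g(p,c).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\sigma$ be a split with children in the given subset, so that $\Delta_g(\sigma)=0$ and $\PPV(\sigma)<1$. Take $q\in\Sigma_1$. The split $\sigma_\eps(q)$ of the same parent has PPV equal to $1$, so \eqref{eq:pair} gives $\Delta_f(\sigma)\leq\Delta_f(\sigma_\eps(q))$. The right side tends to $0$ with $\eps$. Hence $\Delta_f(\sigma)=0$ for every such $\sigma$.

(2) First let $\ell(q)>\ell(p)$. For small $\eps$ we have $\PPV(\sigma_{\theta\eps}(q))=\ell(q)$, while $\PPV(\sigma_\eps(p))\to\max\{\ell(p),\ell(c)\}<\ell(q)$. If the inequality failed, Lemma \ref{lem:small} would therefore contradict \eqref{eq:pair}. If $\ell(q)=\ell(p)$, move $p$ slightly toward $c$ and use continuity.
\end{proof}

We can now settle the case of two classes. The sufficiency proof is the single crossing argument familiar from monotone likelihood ratios \cite{KR56}. The passage from \eqref{eq:lr} below to a monotone density is also a known step; compare \cite[Theorem 1]{DM22}.

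\begin{theorem}\label{thm:binary}
Let $f,g$ be impurity functions on $[0,1]$. Let $s=\sup\supp\mu_g$, with $s=0$ if $\mu_g=0$. Then $f\succeq g$ if and only if
\begin{equation}\label{eq:criterion}
\mu_f=h\,\mu_g+\kappa\,\delta_s
\end{equation}
for an increasing function $h:(0,1)\to[0,\infty]$ and a constant $\kappa\geq0$, where $\kappa=0$ unless $0<s<1$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ Let $\sigma$ and $\tau$ be splits of $c$ with data $(a_1,b_1,\lambda_1)$ and $(a_2,b_2,\lambda_2)$, where $b_1<b_2$. If $a_2\leq a_1$, then $\Delta_f(\tau)\geq\Delta_f(\sigma)$ by concavity. Otherwise $a_1<a_2<c<b_1<b_2$, and $\lambda_i=(c-a_i)/(b_i-a_i)$ gives $\lambda_2<\lambda_1$. By \eqref{eq:green},
$$
\Delta_f(\tau)-\Delta_f(\sigma)=\int D\,d\mu_f,\qquad \Delta_g(\tau)-\Delta_g(\sigma)=\int D\,d\mu_g,
$$
where $D=k_2-k_1$ and $k_i(u)=\max\{0,\min\{(1-\lambda_i)(u-a_i),\lambda_i(b_i-u)\}\}$. The function $D$ is continuous and vanishes outside $(a_1,b_2)$. Its slopes on $(a_1,a_2)$, $(a_2,b_1)$, and $(b_1,b_2)$ are $\lambda_1-1<0$, $\lambda_1-\lambda_2>0$, and $-\lambda_2<0$. So there is a $z$ with $D<0$ on $(a_1,z)$ and $D>0$ on $(z,b_2)$.

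Suppose $\int D\,d\mu_g\geq0$. If $\mu_g((z,b_2))=0$, then also $\mu_g((a_1,z))=0$. Hence $s\notin(a_1,z)$ and $\mu_f((a_1,z))=0$, so $\int D\,d\mu_f\geq0$. If instead $\mu_g((z,b_2))>0$, then $s>z$ and so $D(s)\geq0$. Also $h(z)<\infty$, because $\mu_f$ is locally finite. Since $(h-h(z))D\geq0$,
$$
\int D\,d\mu_f\geq h(z)\int D\,d\mu_g+\kappa D(s)\geq0.
$$
This proves \eqref{eq:pair}.

$(\Rightarrow)$ Claim: if $x_1<x_2<x_3<x_4$ lie in $\D$, then $I=[x_1,x_2]$ and $J=[x_3,x_4]$ satisfy
\begin{equation}\label{eq:lr}
\mu_f(I)\mu_g(J)\leq\mu_f(J)\mu_g(I).
\end{equation}

Proof of claim: If not, there is a $\theta>0$ with $\mu_f(I)>\theta\mu_g(I)$ and $\mu_f(J)<\theta\mu_g(J)$. For $k=\theta g-f$, these inequalities say that $k'(x_1)<k'(x_2)$ and $k'(x_3)>k'(x_4)$. So the finite number $M=\sup\{k'(x):x\in\D\cap[x_1,x_4]\}$ exceeds both $k'(x_1)$ and $k'(x_4)$. As $k'$ is continuous on $\D$, there is a $\delta\in(0,1)$ such that $k'\leq M-2\delta$ at all points of $\D$ within $\delta$ of $x_1$ or $x_4$. Choose $c\in\D\cap[x_1,x_4]$ with $k'(c)>M-\delta^2$. Then $x_1+\delta<c<x_4-\delta$, and the integral of $k'(c)-k'$ over each of $[x_1,c]$ and $[c,x_4]$ is at least $\delta(2\delta-\delta^2)-\delta^2>0$. Since
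$$
B_f(p,c)-\theta B_g(p,c)=\int_c^p(k'(x)-k'(c))\,dx,
$$
we obtain $B_f(x_1,c)>\theta B_g(x_1,c)$ and $B_f(x_4,c)<\theta B_g(x_4,c)$. In particular $B_g(x_4,c)>0$, so
$$
B_f(x_1,c)B_g(x_4,c)>\theta B_g(x_1,c)B_g(x_4,c)\geq B_g(x_1,c)B_f(x_4,c).
$$
This contradicts Lemma \ref{lem:key}(2) and proves the claim.

For $0<x<s$, choose $J$ to the right of $x$ with $\mu_g(J)>0$. By \eqref{eq:lr}, $\mu_f$ is at most a constant multiple of $\mu_g$ on intervals in $(0,x)$ with endpoints in $\D$, and hence on all Borel subsets of $(0,x)$. Thus $\mu_f\ll\mu_g$ on $(0,s)$. Lemma \ref{lem:key}(1) gives $\mu_f((s,1))=0$. The singular part of $\mu_f$ with respect to $\mu_g$ is therefore of the form $\kappa\delta_s$.

By (F3), the density $h_0$ of the remaining part is a limit of ratios over shrinking intervals at every point of a set $E$ of full $\mu_g$-measure. The complement of $\D$ is countable, so we may take these intervals to have endpoints in $\D$. Then \eqref{eq:lr} shows that $h_0$ is increasing on $E$. Set $h(x)=\sup\{h_0(u):u\in E,\ u\leq x\}$, with $\sup\emptyset=0$.
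\end{proof}

\begin{corollary}\label{cor:conjecture}
Fix $g$, and let $s$ be as above. The conjectured equivalence
$$
f\succeq g\iff\mu_f\ll\mu_g\ \text{with an increasing density}
$$
holds for all $f$ if and only if $s\in\{0,1\}$ or $\mu_g(\{s\})>0$. In particular, it holds for every strictly concave $g$.
\end{corollary}

\begin{proof}
If $s\in\{0,1\}$, then $\kappa=0$. If $\mu_g(\{s\})>0$, we can absorb the atom by adding $\kappa/\mu_g(\{s\})$ to $h$ on $[s,1)$. In the remaining case, $f(p)=\min\{p(1-s),s(1-p)\}$ has $\mu_f=\delta_s$, so $f\succeq g$ although $\mu_f$ is singular with respect to $\mu_g$.
\end{proof}

For a concrete counterexample, take the misclassification rate $f(p)=\min\{p,1-p\}$ and the $C^1$ function $g(p)=\frac14(1-p)-\max\{\frac12-p,0\}^2$.

To pass to more classes we need one further property of concave functions.

\begin{lemma}\label{lem:flat}
Let $K\geq3$, and let $g$ be an impurity function that is affine on $\Sigma_t$ for every $t$ in an open interval $J\subseteq(0,1)$. Then the $y$-gradient of $g$ on $\Sigma_t$ is the same for all $t\in J$. If $J=(0,1)$, then $g$ is one-versus-rest.
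\end{lemma}

\begin{proof}
Take a small closed box in $\Sigma^\circ\cap\ell^{-1}(J)$. On it, the mollifications $g_\delta$ are smooth, concave, and affine in $y$. A semidefinite matrix with a zero diagonal entry vanishes on the corresponding row, so $\nabla_yg_\delta$ is constant on the box. Thus $g_\delta(t,y)-g_\delta(t,y')$ does not depend on $t$ there, and letting $\delta\to0$ gives the same for $g$. So the $y$-gradient is a locally constant function of $t\in J$, and hence a constant $v_0$. If $J=(0,1)$, then $g-v_0\cdot y$ depends only on $t$ for $0<t<1$, and by continuity this holds on all of $\Sigma$.
\end{proof}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $K\geq2$, and let $f,g$ be any impurity functions on $\Sigma$. Then $f\succeq g$ if and only if at least one of the following holds:
\begin{enumerate}
\item $f\simeq Ag$ for a constant $A\geq0$.
\item $f\simeq F\circ\ell$ and $g\simeq G\circ\ell$, where $\mu_F=h\,\mu_G+\kappa\,\delta_s$ as in Theorem \ref{thm:binary}.
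\end{enumerate}
\end{theorem}

\begin{proof}
Applying $\ell$ sends splits in $\Sigma$ to splits in $[0,1]$, and all splits in $[0,1]$ lift to a fixed segment from $\Sigma_0$ to $\Sigma_1$. By Lemma \ref{lem:pairs}, it follows that
\begin{equation}\label{eq:lift}
F\circ\ell\succeq G\circ\ell\iff F\succeq G.
\end{equation}

$(\Leftarrow)$ In case (1), $\Delta_f=A\Delta_g$. In case (2), use \eqref{eq:lift} and Theorem \ref{thm:binary}.

$(\Rightarrow)$ By Theorem \ref{thm:binary} we may assume $K\geq3$. Let
$$
O=\{t\in(0,1):g\text{ is not affine on }\Sigma_t\}.
$$
This set is open, since a strict midpoint inequality between two points of $\Sigma_t\cap\Sigma^\circ$ persists under small translations. If $O$ is empty, then Lemmas \ref{lem:key}(1) and \ref{lem:flat} show that both $f$ and $g$ are one-versus-rest, and (2) follows from \eqref{eq:lift} and Theorem \ref{thm:binary}. We assume from now on that $O$ is nonempty, and we prove (1).

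Write $u=\nabla_yf$, $v=\nabla_yg$, and $\D_t=\{c\in\D:\ell(c)<t\}$. If $c\in\D_t$ and $p,q\in\Sigma_t$, then Lemma \ref{lem:key}(2) applies with $p$ and $q$ in either order, so it holds with equality. Hence, whenever $B_g(\cdot,c)$ is not identically zero on $\Sigma_t$, there is a unique $\rho_c(t)\geq0$ with
\begin{equation}\label{eq:rho}
B_f(\cdot,c)=\rho_c(t)B_g(\cdot,c)\quad\text{on }\Sigma_t.
\end{equation}
We also note that
\begin{equation}\label{eq:nonconstant}
v\text{ is not constant on }\D_t\text{ when }t\in O.
\end{equation}
Otherwise Fubini's theorem and the local Lipschitz property would make $g$ affine on $\Sigma_{t'}$ for almost every $t'<t$, which is impossible because $O$ is open.

{\it Step 1: the ratio is constant on $O$.} Let $t\in O$. For every $c\in\D_t$, the number $\rho_c(t)$ is defined, and \eqref{eq:rho} says that $f-\rho_c(t)g$ is affine on $\Sigma_t$ with $y$-gradient $u(c)-\rho_c(t)v(c)$. Since $g$ is not affine on $\Sigma_t$, at most one number $\rho$ makes $f-\rho g$ affine there. So $\rho_c(t)=\rho(t)$ does not depend on $c$, and $u-\rho(t)v$ is constant on $\D_t$. If $t<t'$ both lie in $O$, then $(\rho(t')-\rho(t))v$ is constant on $\D_t$. By \eqref{eq:nonconstant}, $\rho(t')=\rho(t)$. Call the common value $A$.

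{\it Step 2: the region below $m=\sup O$.} Put $k=f-Ag$, and for $c\in\D_m$ let $L_c$ be the affine function tangent to $k$ at $c$. Then
\begin{equation}\label{eq:tangent}
L_c-k=B_f(\cdot,c)-AB_g(\cdot,c).
\end{equation}
By Step 1, $L_c=k$ on $\Sigma_t$ for all $t\in O$ with $t>\ell(c)$. Any two of the functions $L_c$ therefore agree on a set with nonempty interior, so they all equal one affine function $L$. Now $k(c)=L_c(c)=L(c)$ for every $c\in\D_m$. By density, $k=L$ on $\{\ell\leq m\}$. If $m=1$, we are done.

{\it Step 3: the region above $m$.} Suppose $m<1$. By Lemmas \ref{lem:key}(1) and \ref{lem:flat}, $f$ and $g$ are affine on $\Sigma_t$ for $m<t<1$, with $y$-gradients $u_0$ and $v_0$ independent of $t$. By continuity the same is true for $t=m$. Use \eqref{eq:nonconstant} to choose $c\in\D_m$ with $v(c)\neq v_0$. For $m\leq t<1$, the function $B_g(\cdot,c)$ has the nonzero $y$-gradient $v(c)-v_0$ on $\Sigma_t$. So \eqref{eq:rho} applies, and taking $y$-gradients gives
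$$
u(c)-u_0=\rho_c(t)\,(v(c)-v_0).
$$
Thus $\rho_c$ is constant on $[m,1)$. Step 2 and \eqref{eq:tangent} give $\rho_c(m)=A$. By \eqref{eq:tangent} again, $k=L$ on $\{m\leq\ell<1\}$, and hence on all of $\Sigma$.
\end{proof}

\begin{corollary}\label{cor:rigid}
Let $K\geq3$, let $g$ be strictly concave, and let $f$ be nonaffine. If $f\succeq g$ or $g\succeq f$, then $f$ and $g$ have the same optimal splits on every dataset.
\end{corollary}

\begin{proof}
The function $g$ is not one-versus-rest, so case (1) of Theorem \ref{thm:main} applies. Neither function is affine, so the constant is positive.
\end{proof}

We turn to the weaker relation $\trianglerighteq$. For two classes it holds for every pair, because a dominating split has at least as large a gain for every concave function (compare \cite[Proposition 16]{Z19}). For more classes it has the following description, whose form is reminiscent of Ross's characterization of strong risk aversion \cite{Ro81}.

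\begin{theorem}\label{thm:separate}
Let $K\geq3$, let $f,g$ be impurity functions, and suppose $g$ is not affine on any slice $\Sigma_t$ with $0<t<1$. Then $f\trianglerighteq g$ if and only if
$$
f\simeq Ag+r\circ\ell
$$
for a constant $A\geq0$ and a continuous concave function $r$ on $[0,1]$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ If $\tau$ dominates $\sigma$, then $\Delta_{r\circ\ell}(\tau)\geq\Delta_{r\circ\ell}(\sigma)$ by concavity. Since $\Delta_f=A\Delta_g+\Delta_{r\circ\ell}$, we get \eqref{eq:pair}.

$(\Rightarrow)$ Let $e=(1,0)$ in the coordinates $(t,y)$, and identify $z\in\R^{K-2}$ with $(0,z)$. Suppose $\sigma$ and $\tau$ have a common parent, children in $\Sigma^\circ$, equal PPV, and equal NPV. Then
\begin{equation}\label{eq:closed}
\Delta_g(\tau)>\Delta_g(\sigma)\quad\Longrightarrow\quad\Delta_f(\tau)\geq\Delta_f(\sigma).
\end{equation}
Indeed, replacing the children $a,b$ of $\tau$ by $a-\delta\lambda e$ and $b+\delta(1-\lambda)e$ gives a split that dominates $\sigma$. Apply \eqref{eq:pair} to it and let $\delta\to0^+$.

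{\it Step 1: proportionality on each slice.} Fix $t\in(0,1)$ and a point $c\in\Sigma_t\cap\Sigma^\circ$ at which the restrictions of $f$ and $g$ to $\Sigma_t$ are differentiable. Lemma \ref{lem:small} holds for these restrictions, with the same proof. All splits within $\Sigma_t$ have the same predictive values, so \eqref{eq:closed} gives $B_f(p,c)B_g(q,c)=B_f(q,c)B_g(p,c)$ for $p,q\in\Sigma_t\cap\Sigma^\circ$. As $B_g(\cdot,c)$ does not vanish identically there, we get
\begin{equation}\label{eq:slices}
f(t,y)=A(t)g(t,y)+C(t)\cdot y+r(t),\qquad A(t)\geq0.
\end{equation}
Near any $t_0\in(0,1)$, the number $A(t)$ is the ratio of the $f$-gain to the $g$-gain of the equally weighted split with children $(t,y),(t,y')\in\Sigma^\circ$, where $y,y'$ are fixed so that the $g$-gain is positive at $t_0$. So $A$ is locally Lipschitz. Taking differences in $y$ in \eqref{eq:slices} shows that $C$ is too.

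{\it Step 2: $A$ and $C$ are constant.} Let $c=(t,y)$ be a point at which $f$ and $g$ have the expansion in (F1), and such that $A'(t)$ and $C'(t)$ exist. Almost every point qualifies. Fix $z\in\R^{K-2}$. By \eqref{eq:slices}, $Q_f(z,z)=A(t)Q_g(z,z)$. We claim that also
\begin{equation}\label{eq:mixed}
Q_f(e,z)=A(t)Q_g(e,z).
\end{equation}
If $Q_f(z,z)=0$, both sides vanish, because $Q_f$ and $A(t)Q_g$ are semidefinite. Otherwise
$$
q_f(x)=Q_f(e+xz,e+xz),\qquad q_g(x)=Q_g(e+xz,e+xz)
$$
are strictly convex quadratics in $x\in\R$. The split with children $c\pm\eps(e+xz)$ has gains $\eps^2q_f(x)+o(\eps^2)$ and $\eps^2q_g(x)+o(\eps^2)$, and its predictive values do not depend on $x$. By \eqref{eq:closed}, the minimizer $-Q_g(e,z)/Q_g(z,z)$ of $q_g$ also minimizes $q_f$. This proves \eqref{eq:mixed}.

Keeping $t$ fixed, put $k=f-A(t)g$ and consider
$$
k(c+\eps e+\eps z)-k(c+\eps e)-k(c+\eps z)+k(c).
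$$
By (F1) and \eqref{eq:mixed}, this is $o(\eps^2)$. By \eqref{eq:slices}, it equals
\begin{multline*}
(A(t+\eps)-A(t))\bigl(g(c+\eps e+\eps z)-g(c+\eps e)\bigr)+\eps(C(t+\eps)-C(t))\cdot z\\
=\eps^2\bigl(A'(t)\nabla_yg(c)+C'(t)\bigr)\cdot z+o(\eps^2).
\end{multline*}
So for almost every $t$ we have $A'(t)\nabla_yg(t,y)+C'(t)=0$ for almost every $y$. Since $g$ is not affine on $\Sigma_t$, its $y$-gradient is not almost everywhere constant there. Hence $A'=0$ and $C'=0$ almost everywhere, and $A$ and $C$ are constant. It follows that $r$ extends continuously to $[0,1]$ and that $f\simeq Ag+r\circ\ell$.

{\it Step 3: $r$ is concave.} If not, then on some closed interval the difference between $r$ and its chord has a negative minimum. The smallest minimizer $t$ lies in the interior of that interval and satisfies $2r(t)<r(t-\eps)+r(t+\eps)$ for all small $\eps>0$. Choose points $c\pm z\in\Sigma_t\cap\Sigma^\circ$ forming a split with positive $g$-gain. For small $\eps$, the split $\tau$ with children $c\pm\eps e$ has a smaller $g$-gain. By continuity, there is an $x\in[0,1]$ such that the split $\sigma$ with children $c\pm xz$ has $\Delta_g(\sigma)=\Delta_g(\tau)$. Now $\tau$ dominates $\sigma$, but
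$$
\Delta_f(\tau)-\Delta_f(\sigma)=r(t)-\tfrac12\bigl(r(t-\eps)+r(t+\eps)\bigr)<0,
$$
contradicting \eqref{eq:pair}.
\end{proof}

\section{Class Weighting with Any Number of Classes}\label{sec:weighting}

In this section $\ell(p)=p_1$. A node with class weights $x\in[0,\infty)^K$ and total weight $|x|>0$ has total impurity $\hat f(x)=|x|f(x/|x|)$, which is concave in $x$. Scaling the weights of Class 1 by $w>0$ therefore has the same effect as replacing $f$ by the impurity function
$$
T_wf(p)=\hat f(wp_1,p_2,\dots,p_K).
$$
For $K=2$ this observation is \cite[Theorem 26]{Z19}. The map $T_w$ is linear, has inverse $T_{1/w}$, preserves affine functions, and satisfies $T_w(F\circ\ell)=(T_wF)\circ\ell$.

\begin{definition}
Following \cite{Z19}, we say that $f$ {\it respects class weighting} if $T_{w_1}f\succeq T_{w_2}f$ whenever $0<w_1\leq w_2$.
\end{definition}

For an impurity function $F$ on $[0,1]$, let $\Lambda_F$ be the image of the measure $\sqrt{u(1-u)}\,d\mu_F(u)$ under the log-odds map $x=\log(u/(1-u))$. Weighting acts on this measure by translation.

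\begin{lemma}\label{lem:translate}
For every Borel set $E\subseteq\R$, we have $\Lambda_{T_wF}(E)=\sqrt w\,\Lambda_F(E+\log w)$.
\end{lemma}

\begin{proof}
Put $N(p,x)=\min\{pe^{-x/2},(1-p)e^{x/2}\}$. Then \eqref{eq:green} reads $F(p)\simeq\int N(p,x)\,d\Lambda_F(x)$, and this representation determines $\Lambda_F$, as one sees by differentiating twice. Applying $T_w$ replaces the integrand by
$$
\min\{wpe^{-x/2},(1-p)e^{x/2}\}=\sqrt w\,N(p,x-\log w),
$$
which gives the result.
\end{proof}

\begin{theorem}\label{thm:weight}
Let $K\geq2$. An impurity function $f$ respects class weighting if and only if at least one of the following holds:
\begin{enumerate}
\item For each $w>0$ there is an $A>0$ with $T_wf\simeq Af$, so that weighting Class 1 never changes the optimal splits.
\item $f\simeq F\circ\ell$, and $d\Lambda_F=e^{\psi(x)}\mathbf{1}_{\{x>x_0\}}\,dx$ for some $x_0\in[-\infty,\infty)$ and some concave $\psi:(x_0,\infty)\to\R$.
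\end{enumerate}
\end{theorem}

\begin{proof}
For a given $F$, write $\Lambda=\Lambda_F$ and $\Lambda^\gamma(E)=\Lambda(E+\gamma)$. The form of \eqref{eq:criterion} is preserved when both measures are multiplied by the same positive function or transported by the same increasing homeomorphism. By Lemma \ref{lem:translate}, $T_{w_1}F\succeq T_{w_2}F$ is therefore equivalent to
\begin{equation}\label{eq:shift}
\Lambda=h\,\Lambda^\gamma+\kappa\,\delta_s,\qquad\gamma=\log(w_2/w_1),
\end{equation}
where $h\geq0$ is increasing, $s=\sup\supp\Lambda^\gamma$, and $\kappa\geq0$ vanishes unless $s$ is finite.

$(\Leftarrow)$ Case (1) is clear. In case (2), for $\gamma\geq0$ take $\kappa=0$, $h(x)=e^{\psi(x)-\psi(x+\gamma)}$ for $x>x_0$, and $h=0$ elsewhere. Concavity of $\psi$ makes $h$ increasing, so \eqref{eq:shift} holds. Now apply \eqref{eq:lift}.

$(\Rightarrow)$ If $f$ is affine, (1) holds. If $f$ is not one-versus-rest, then neither is $T_wf$. The two are comparable under $\succeq$, so Theorem \ref{thm:main} gives (1). It remains to treat $f\simeq F\circ\ell$ with $\Lambda\neq0$, where \eqref{eq:shift} holds for every $\gamma>0$.

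In that case $\supp\Lambda\subseteq\supp\Lambda-\gamma$ for every $\gamma>0$. So $\supp\Lambda$ is the closure of an interval $(x_0,\infty)$, and $\kappa=0$. If $E$ is a Borel set of Lebesgue measure zero, Fubini's theorem gives $\int_0^\infty\Lambda^\gamma(E)\,d\gamma=0$. Thus $\Lambda^\gamma(E)=0$ for some $\gamma>0$, and $\Lambda(E)=0$ by \eqref{eq:shift}. Hence $\Lambda$ has a Lebesgue density.

The functions $M_n(x)=n\Lambda((x,x+1/n])$ are positive and continuous on $(x_0,\infty)$. By \eqref{eq:shift}, the ratio $M_n(x)/M_n(x+\gamma)$ is the $\Lambda^\gamma$-average of an increasing function over $(x,x+1/n]$, so it is increasing in $x$. In particular,
$$
M_n(x)M_n(x+2\gamma)\leq M_n(x+\gamma)^2,
$$
and $\log M_n$ is concave. By (F3), $M_n$ converges almost everywhere to the density of $\Lambda$. Every subinterval of $(x_0,\infty)$ has positive $\Lambda$-measure, so the limit is finite and positive on a dense set. By (F4), $\log M_n$ converges on $(x_0,\infty)$ to a finite concave function $\psi$, which gives (2).
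\end{proof}

\begin{remark}
If $F$ is $C^4$ with $F''<0$, then $e^{\psi(x)}=-(p(1-p))^{3/2}F''(p)$, where $x$ is the log-odds of $p$. With $H=F'''/F''$, this gives
$$
\psi''(x)=-p(1-p)\bigl(p(p-1)H'(p)+(2p-1)H(p)+3\bigr).
$$
So the differential inequality of \cite[Theorem 33]{Z19} is the smooth form of the log-concavity in (2).
\end{remark}

Let $\Ent(p)=-\sum p_i\log p_i$ and $\Gini(p)=2\sum_{i<j}p_ip_j$. Both respect class weighting when $K=2$ \cite{Z19}. The next result explains the examples of Section \ref{sec:examples}.

\begin{corollary}\label{cor:entropy}
Let $K\geq3$ and $w_1\neq w_2$.
\begin{enumerate}
\item $T_{w_1}\Ent\succeq T_{w_2}\Ent$ never holds, while $T_{w_1}\Ent\trianglerighteq T_{w_2}\Ent$ holds if and only if $w_1>w_2$.
\item $T_{w_1}\Gini\trianglerighteq T_{w_2}\Gini$ never holds.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) We have $T_w\Ent(p)=\eta_w(p_1)-\sum_{i\geq2}p_i\log p_i$, where
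$$
\eta_w(t)=(1-t+wt)\log(1-t+wt)-wt\log(wt).
$$
This function of $p$ is nonaffine on every slice with $0<t<1$, and restricting to a slice forces $A=1$ in Theorems \ref{thm:main} and \ref{thm:separate}. So $\succeq$ holds exactly when $\eta_{w_1}-\eta_{w_2}$ is affine, and $\trianglerighteq$ holds exactly when it is concave. Both assertions follow because
$$
\eta_w''(t)=\frac1{1-t}-\frac{1}{t(1-t)\,(t+(1-t)/w)}
$$
is strictly decreasing in $w$.

(2) We have
$$
T_w\Gini(p)=\frac{2wp_1(1-p_1)+2\sum_{2\leq i<j}p_ip_j}{1+(w-1)p_1},
$$
which is again nonaffine on every slice with $0<t<1$. The function $T_{w_1}\Gini-A\,T_{w_2}\Gini$ is affine on $\Sigma_t$ only for $A=(1+(w_2-1)t)/(1+(w_1-1)t)$. This value depends on $t$, so the condition of Theorem \ref{thm:separate} fails.
\end{proof}

By contrast, Theorem \ref{thm:separate} shows that $\Gini+\beta p_1(1-p_1)\trianglerighteq\Gini$ for every $\beta\geq0$. Adding a one-versus-rest term thus emphasizes Class 1 without the defect seen in the second example of Section \ref{sec:examples}.

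\section{Some Remarks on Ties and Multiway Splits}\label{sec:remarks}

Corollary \ref{cor:rigid} does not depend on the way ties are broken or on the use of real weights. Suppose $g$ is strictly concave and $f\not\succeq g$, and take splits $\sigma,\tau$ that violate \eqref{eq:pair}. Then $\sigma$ is nontrivial, and contracting its children slightly toward the parent strictly lowers its $g$-gain. After this change,
$$
\PPV(\tau)>\PPV(\sigma),\qquad\Delta_g(\tau)>\Delta_g(\sigma),\qquad\Delta_f(\tau)<\Delta_f(\sigma).
$$
These inequalities persist when the weights of the dataset in Remark \ref{rem:realize} are replaced by nearby rationals. Clearing denominators gives a finite unweighted dataset with two binary features on which each function has a unique optimal split, and the split of $g$ has the larger PPV.

Finally, the nontrivial comparisons in Theorem \ref{thm:main} require both an essentially two-class problem and splits into two children. For a split into children $p^{(j)}$ with weights $\lambda_j$, define the gain to be $f(c)-\sum\lambda_jf(p^{(j)})$ and the PPV to be $\max_j\ell(p^{(j)})$.

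\begin{proposition}
Let $K\geq2$. If splits into two or three children are allowed in Definition \ref{def:orders}(1), then $f\succeq g$ if and only if $f\simeq Ag$ for some $A\geq0$.
\end{proposition}

\begin{proof}
Sufficiency is clear. For necessity, if $g$ is affine then so is $f$, by Lemma \ref{lem:key}(1). Otherwise fix $c\in\D$, and suppose $B_f(p,c)B_g(q,c)>B_f(q,c)B_g(p,c)$ for some $p,q\in\Sigma^\circ$. Lemma \ref{lem:small} gives splits with children in $\Sigma^\circ$ such that $g$ strictly prefers $\tau$ and $f$ strictly prefers $\sigma$. From one child of $\tau$, split off a third child that lies in $\Sigma_1$ and has very small weight. Both preferences persist, and now $\PPV(\tau)=1>\PPV(\sigma)$, a contradiction. Hence $B_f(p,c)B_g(q,c)=B_f(q,c)B_g(p,c)$ for all $p,q\in\Sigma^\circ$. Since $B_g(\cdot,c)$ is not identically zero, $B_f(\cdot,c)=AB_g(\cdot,c)$ for some $A\geq0$, and so $f\simeq Ag$.
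\end{proof}

\end{document}
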